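\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Note on the finite termination of diffusion iterations\\ for a stochastic matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when finitely many diffusions can remove the residual fluid of the algorithm DI$+$ exactly. For an irreducible stochastic matrix with zero diagonal, we determine the smallest rank of a product of diffusion operators, each of which diffuses a chosen fraction $\alpha\in[0,1]$ of the fluid of one node. This rank depends only on the graph. It is one unless the graph is a line with at least four nodes, or a ring whose directed cycles cannot all be met by two nodes. Outside these two families, one finite sequence of diffusions, depending on the matrix but not on the initial fluid, gives the exact stationary vector. Its length is polynomial in the number of nodes, the largest mean hitting time and the logarithm of the inverse of the smallest weight. If $\alpha$ may exceed $1$ by any fixed amount, rank one is reached on every graph. If only $\alpha=1$ is allowed then, for almost all weights, it is reached only when one node meets every directed cycle.
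\end{abstract}

\section{Introduction}\label{sec:intro}
The setting of this note is the D-iteration \cite{dalgo} and its variant DI$+$ \cite{dip} for the equation
$$X=PX,$$
where $P$ is a stochastic matrix. DI$+$ starts from a fluid of total mass zero and diffuses it node by node, so that its positive and negative parts cancel. Hong and Burnside \cite{note} introduced the operators $P_i^\alpha$, which diffuse only a fraction $\alpha$ of the fluid of node $i$. In their last remark they consider a five-node graph, the snake, on which the best choice is a single diffusion. That diffusion leaves no fluid at all.

We ask for which matrices every fluid can be removed in finitely many steps. For $0\le\alpha\le1$ each step is an averaging, so one might expect this to be rare. For irreducible $P$ with zero diagonal, we show that it is possible whatever the weights, except on certain lines and rings (Theorem~\ref{th:main}). The limit of the power iteration, when it exists, is then itself a finite product of diffusion operators (Theorem~\ref{th:projector}). Fractional diffusions are essential: for almost all weights, $\alpha=1$ suffices only if one node meets all directed cycles, as in the snake (Theorem~\ref{th:full}).

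For relaxation methods in general, see \cite{saad}. Geometric convergence of suitable diffusion sequences is studied in \cite{dip} and, for the closely related Red Light Green Light method, in \cite{rlgl,dirichlet}. The closest results on exact termination concern consensus. There, the weights may be redesigned at each step, with arbitrary signs \cite{hjov} or within stochastic matrices \cite{hsj}, or the steps are pairwise averages \cite{gossip}. Here the weights are imposed, and only the node and the fraction are chosen. To our knowledge, this case has not been treated. Borrowed tools are credited where they are used.

\section{Notation}\label{sec:notation}
Throughout the note:
\begin{itemize}
\item $P=(p_{ij})$ is an irreducible column-stochastic $N\times N$ matrix with zero diagonal, $N\ge3$, and $\pi$ is its stationary probability vector;
\item $G$ is the graph with an arc $i\to j$ when $p_{ji}>0$. Paths and cycles are directed and simple, and cycles of length two count;
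\item $G$ is a \emph{line} (a \emph{ring}) if its underlying simple undirected graph is a path (a cycle). Neighbours are taken in that undirected graph;
\item $\tau$ is the least number of nodes meeting every cycle of $G$;
\item $p$ is the smallest positive entry of $P$, and $\theta$ is the largest mean time for the random walk of $P$ to go from one node to another. We have $1\le\theta\le Np^{-N}$;
\item $\delta_i$ is the $i$-th basis vector, $J_i=\delta_i\delta_i^t$, $a_i=\delta_i-P\delta_i$, $\one=(1,\dots,1)^t$, and $I_d$ is the identity matrix;
\item $|\cdot|$ is the $\ell^1$ norm, the induced matrix norm, or the size of a set;
\item $V=\{x:\one^tx=0\}$ is the space of fluids. For a set $T$ of nodes, $\R^T$ is the space of vectors supported in $T$, and $V_T=V\cap\R^T$. We write $T-i$ and $T+i$ for removing and adding a node.
\end{itemize}
The constants in $O(\cdot)$ are absolute.

The diffusion operators of \cite{note} are
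$$P_i^\alpha=I_d+\alpha(P-I_d)J_i,\qquad\text{that is,}\qquad P_i^\alpha x=x-\alpha x_ia_i .$$
A \emph{word} of length $n$ is a product $P_{i_n}^{\alpha_n}\cdots P_{i_1}^{\alpha_1}$. It is \emph{full} if all its parameters equal $1$, \emph{partial} if they lie in $[0,1]$, and an \emph{$\eps$-word} if they lie in $[0,1+\eps]$. Partial words are stochastic, and $|P_i^\alpha|\le3$ for $0\le\alpha\le2$. The columns of a word sum to $1$, so a word has rank one if and only if it vanishes on $V$.

For nonempty $T$, let $\Pi_T$ be the stochastic matrix whose column $i$ is the law of the first node of $T$ visited by the walk started at $i$, time $0$ included. It is a projection onto $\R^T$. By the Markov property,
\begin{equation}\label{eq:pi}
\Pi_Ta_i=0\ \text{ and }\ \Pi_TP_i^\alpha=\Pi_T\quad(i\notin T),\qquad
\Pi_U\Pi_T=\Pi_U\quad(U\subseteq T).
\end{equation}

\begin{remark}
An irreducible nonnegative matrix of spectral radius $1$ becomes stochastic after conjugation by the diagonal matrix of its left Perron vector, and this preserves the ranks of words. A nonzero diagonal is removed by replacing $p_{ji}$ with $p_{ji}/(1-p_{ii})$ for $j\ne i$, and $\alpha$ with $\alpha(1-p_{ii})$. Our results on partial words then apply to the range $0\le\alpha\le1/(1-p_{ii})$, which is the range where $P_i^\alpha$ is nonnegative.
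\end{remark}

\section{Products of diffusion operators}\label{sec:products}
We will construct a small ball of fluids, each of which can be removed in one pass over the nodes. We then steer an arbitrary fluid, up to a scalar, into this ball. The steering only has to be approximate, so it may use the operators $\Pi_T$. This way of passing from approximate to exact reachability is standard in geometric control \cite{jurdjevic}.

\subsection{Moves}
\begin{theorem}\label{th:approx}
Let $T$ be nonempty and $0<\eta\le1/2$. The following words exist, with length $O(N\theta\log(1/\eta))$:
\begin{itemize}
\item[(a)] a full word $R$, using only nodes outside $T$, with $|R-\Pi_T|\le\eta$;
\item[(b)] for $|T|\ge2$, $i\in T$ and $t\in[0,1]$, a partial word $M$ with
$$|Mx-tx-(1-t)\Pi_{T-i}x|\le\eta|x|\qquad\text{for all }x\in\R^T.$$
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $R$ consist of $m$ rounds, each diffusing every node outside $T$ once. A column of $R$ is the final law of a particle that takes a step of the walk whenever its node is diffused. Until it reaches $T$, where it stays, the particle takes at least one step per round. By Markov's inequality, the walk avoids $T$ for $\lceil2\theta\rceil$ steps with probability at most $1/2$, from any start. Hence $|R-\Pi_T|\le2\cdot2^{-\lfloor m/\lceil2\theta\rceil\rfloor}$.

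(b) Let $R$ and $R'$ be given by (a) for $T$ and $T-i$, with accuracy $\eta/4$. Let $R'_\lambda$ be $R'$ with all its parameters set to $\lambda\in[0,1]$. Put $q=\Pi_{T-i}\delta_i$, $y=\Pi_TR'_\lambda\delta_i$ and $s=y_i$. By \eqref{eq:pi}, $\Pi_{T-i}y=q$. Since $y\in\R^T$, we also have $\Pi_{T-i}y=y-s\delta_i+sq$. Therefore
$$y=s\delta_i+(1-s)q.$$
Now $s=1$ for $\lambda=0$, and $s\le|y-q|\le\eta/4$ for $\lambda=1$. By continuity, some $\lambda$ gives $|s-t|\le\eta/4$. The word $M=RR'_\lambda$ fixes $\delta_u$ for $u\in T-i$, and $|M\delta_i-t\delta_i-(1-t)q|\le\eta/4+\eta/2$.
\end{proof}

Fix $\eps\in[0,1]$. Put $K=2/p$ if $\eps=0$, and $K=7/(p\eps)$ otherwise. A \emph{move} is a transition of one of two kinds:
\begin{itemize}
\item from $x\in V_T$ to $tx+(1-t)\Pi_{T-i}x$, with $T,i,t$ as in Theorem~\ref{th:approx}(b);
\item from $x\in V$ to $P_i^\alpha x$, with $0\le\alpha\le1+\eps$.
\end{itemize}
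We call $z'$ an \emph{ancestor of $z$ at cost $\ell$} if at most $\ell$ moves lead from $z'$ to $z$, and all the vectors on the way, including $z'$, have norm at most $K^\ell|z|$. Costs add when ancestors are taken in succession.

Moves can be run backwards as follows. If $z\in V_T$, $i\in T$, $|T|\ge2$ and $cz_i\ge0$, then one move leads from
\begin{equation}\label{eq:back}
z'=z+c\,(\delta_i-\Pi_{T-i}\delta_i)
\end{equation}
to $z$. Indeed, $tz'+(1-t)\Pi_{T-i}z'=z'-(1-t)(z_i+c)(\delta_i-\Pi_{T-i}\delta_i)$, and the equation $(1-t)(z_i+c)=c$ has a solution $t\in[0,1]$.

\begin{theorem}\label{th:pull}
\begin{itemize}
\item[(a)] Let $z\in V_T$, and let $i,j\in T$ be distinct with $z_iz_j\ge0$. Suppose that some path of length $\ell$ from $i$ to $j$ has no interior node in $T$. Then $z$ has an ancestor in $V_{T-j}$ at cost $\ell$.
\item[(b)] If $|U|=|U'|$, every $z\in V_U$ has an ancestor in $V_{U'}$ at cost $N|U'\setminus U|$.
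\end{itemize}
\end{theorem}
\begin{proof}
(a) The vector $q=\Pi_{T-i}\delta_i$ has $q_j\ge p^\ell$. Take $c=z_j/q_j$ in \eqref{eq:back}. Then $z'_j=0$. As $z$ has sum zero, $2|z_j|\le|z|$, so $|z'|\le|z|+2|c|\le2p^{-\ell}|z|$.

(b) It is enough to treat $U'=U+u-w$ with $u\notin U$ and $w\in U$. Put $T=U+u$, and let $u=w_0,w_1,\dots,w_m=w$ be the successive nodes of $T$ on a path from $u$ to $w$. A vector of $V_{T-w_{s-1}}$ vanishes at $w_{s-1}$, so by (a) it has an ancestor in $V_{T-w_s}$. Apply this for $s=1,\dots,m$. The total cost is the length of the path.
\end{proof}

\subsection{Removing one fluid}
The graph $G$ is of one of three types:
\begin{itemize}
\item[(I)] $G$ has a cycle of length $\ell$ with $3\le\ell<N$. Then it is neither a line nor a ring.
\item[(II)] $G$ has a cycle of length $N$, but is not of type (I). Any other arc closes a shorter cycle, which must have length two. So $G$ is a ring: the cycle $1\to2\to\dots\to N\to1$, together with the reverses of some of its arcs.
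\item[(III)] All cycles have length two. Every arc lies on a cycle, so $G$ is a tree with each edge present in both directions.
\end{itemize}
In this subsection we assume:
\begin{equation}\tag{H}\label{eq:H}
\text{$G$ is neither a line nor a ring,}\qquad\text{or}\qquad\text{$\eps>0$ and $\tau\ge2$.}
\end{equation}

\begin{theorem}\label{th:reduce}
Assume \eqref{eq:H}. Let $z\in V$ satisfy $z_iz_j\ge0$ for some arc $i\to j$, and let $U$ be any set of two nodes. Then $z$ has an ancestor in $V_U$ at cost $3N^2$.
\end{theorem}
\begin{proof}
Call $T$ \emph{reducible} if every vector of $V_T$ has an ancestor at cost $N$ in $V_{T-j}$, for some $j\in T$ that may depend on the vector. We construct reducible sets $T_k$ of size $k$, for $3\le k\le N-1$, with $|T_{k-1}\setminus T_k|\le1$ for $k\ge4$.

This suffices. Put $T_2=U$. By both parts of Theorem~\ref{th:pull}, $z$ has an ancestor in $V_{T_{N-1}}$ at cost $1+N$. Since $|T_{k-1}\setminus(T_k-j)|\le2$, every vector of $V_{T_k}$ has an ancestor in $V_{T_{k-1}}$ at cost $3N$. The total is $1+N+3N(N-3)\le3N^2$.

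No set is needed if $N=3$, so let $N\ge4$. We use a parity fact: among an odd number $m\ge3$ of reals placed around a circle, two consecutive ones have a nonnegative product.

\emph{Type (I).} Let $u_1,\dots,u_\ell$ be the nodes of the cycle, in order, and $w_1,\dots,w_{N-\ell}$ the other nodes. With $m$ the largest odd integer not exceeding $\min(k,\ell)$, put
$$T_k=\{u_1,\dots,u_m\}\cup\{w_1,\dots,w_{k-m}\}.$$
This is well defined: $k-m\le1$ if $k\le\ell$, and $k-m\le(N-1)-(\ell-1)$ otherwise. Also $T_{k-1}\setminus T_k\subseteq\{w_1\}$. The parity fact and Theorem~\ref{th:pull}(a), applied along the cycle, show that $T_k$ is reducible.

\emph{Trees other than lines.} Some node $v$ has three neighbours. Take nested sets $T_k$ that contain these three nodes and not $v$. Two of the three entries have a nonnegative product, and Theorem~\ref{th:pull}(a) applies to the path through $v$.

\emph{Lines and rings.} Here $\eps>0$ and $\tau\ge2$. Number the nodes in order and put $T_k=\{1,\dots,k\}$. On a line, let $(i,j,u)=(1,2,3)$. A ring with $\tau\ge2$ has a reversed arc, and we rotate the numbering so that this arc is $4\to3$. Then $T_3$ is reducible by the parity fact, and for $k\ge4$ we let $(i,j,u)=(2,3,4)$.

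In both cases, with $T=T_k$, the arcs $i\to j$ and $u\to j$ exist and all the neighbours of $i$ lie in $T-u$. So $a_i\in V_T$, and $q=\Pi_{T-u}\delta_u$ satisfies $q_i=0$ and $q_j\ge p$. Let $0\ne x\in V_T$. Choose $c$ with $cx_u\ge0$ and $|c|=3|x|/(p\eps)$. By \eqref{eq:back}, one move leads from $x'=x+c(\delta_u-q)$ to $x$, and
$$x'_i=x_i,\qquad|x'_j|\ge2|x|/\eps,\qquad|x'|\le K|x|.$$
Next put $c'=x'_j/p_{ji}$ and $x''=x'+c'a_i$. Then $x''\in V_{T-j}$ and $|x''|\le2|x'|/p$. Moreover $P_i^\alpha x''=x'$ for $\alpha=1/(1+x_i/c')$. Since $|x_i/c'|\le\eps/2$, we have $0<\alpha\le1/(1-\eps/2)\le1+\eps$. Thus $x''$ is an ancestor of $x$ at cost $2$, and $T$ is reducible.
\end{proof}

\begin{theorem}\label{th:kill}
Assume \eqref{eq:H}. Every $x\in V$ is sent to $0$ by an $\eps$-word of length $O(N^5\theta\log K)$.
\end{theorem}
\begin{proof}
Renumber the nodes so that $1$ and $2$ have a common neighbour $w$. Let $\hat P$ be $P$ without its last row and column. The matrix $(I_d-\hat P)^{-1}$ is nonnegative, and its column sums are the mean hitting times of node $N$. Hence every $y\in V$ has a unique expansion
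\begin{equation}\label{eq:coord}
y=\sum_{i<N}c_i(y)\,a_i,\qquad\text{and}\qquad|y|/2\le|c(y)|\le\theta|y|.
\end{equation}

\emph{A ball of removable fluids.} Let $s_1=1$ and $s_2=-1$. For $3\le i<N$, let $s_i=-s_j$, where $j$ is the least index below $i$ with $p_{ij}>0$. If there is no such index, let $s_i=1$. The rule $s_i=-s_j$ also holds for $i=2$ when $p_{21}>0$. Put
$$\kappa=p/8,\qquad z=\sum_{i<N}s_i\kappa^ia_i .$$
We claim that every $y\in V$ with $|y-z|\le\kappa^N/\theta$ is sent to $0$ by a partial word of length $N-1$.

Write $c_i=c_i(y)$. By \eqref{eq:coord}, $|c_i-s_i\kappa^i|\le\kappa^N\le\kappa^i/8$. Diffuse the nodes $N-1,\dots,1$ in this order, node $i$ diffusing the amount $c_i$. Just before the turn of node $i$, the fluid is $\sum_{k\le i}c_ka_k$, so at the end it is $0$. We must check that the fractions lie in $[0,1]$. At its turn, node $i$ holds $c_i-S_i$, where $S_i=\sum_{k<i}p_{ik}c_k$. If $S_i$ has a nonzero term, let $j$ be the index of the first one. This term has modulus at least $\frac78p\kappa^j$. The moduli of the later terms sum to at most $\frac98\kappa^{j+1}/(1-\kappa)\le\frac9{56}p\kappa^j$. So $S_i$ has the sign $s_j=-s_i$. In all cases $c_iS_i\le0$ and $c_i\ne0$, so the fraction $c_i/(c_i-S_i)$ lies in $(0,1]$. This proves the claim.

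\emph{Reaching the ball.} Let $x\ne0$. By \eqref{eq:coord}, some $b<N$ has $|c_b(x)|\ge|x|/(2N)$. For $U=\{b,N\}$, equation \eqref{eq:pi} gives
$$\Pi_Ux=c_b(x)\,\Pi_Ua_b=c_b(x)\,\gamma\,(\delta_b-\delta_N),$$
where $\gamma\ge p^N$ is the probability that the walk from $b$ visits $N$ before returning to $b$. Thus $|\Pi_Ux|\ge p^N|x|/N$.

Since $\kappa\le1/8$, we have $|z|\le1$ and
$$z_1\ge\kappa-\sum_{k\ge2}\kappa^k>0,\qquad z_2\le-\kappa^2+\sum_{k\ge3}\kappa^k<0 .$$
So $z_wz_1\ge0$ or $z_wz_2\ge0$, and Theorem~\ref{th:reduce} gives an ancestor $z'\in V_U$ of $z$ at cost $3N^2$. It is nonzero, and $V_U$ has dimension one. Multiplying $x$ by a nonzero real does not affect the statement, so we may assume $\Pi_Ux=z'$.

We now have a chain of $m\le3N^2+1$ transitions from $x$ to $z$, through vectors of norm at most $D=Np^{-N}K^{3N^2}$. Replace $\Pi_U$ and each move of the first kind by the word of Theorem~\ref{th:approx}, with accuracy $\eta$. Moves of the second kind are already words. Each of these words has norm at most $3$, so the error after $s$ transitions satisfies $d_0=0$ and $d_s\le3d_{s-1}+\eta D$. Hence $d_m\le3^m\eta D$. For $\eta=\kappa^N/(3^mD\theta)$, the image of $x$ lies in the ball.

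Finally, $\log(1/\eta)=O(N^2\log K)$, because $\theta\le Np^{-N}$ and $K\ge2/p$. The total length is $O(N^2\cdot N\theta\cdot N^2\log K)$.
\end{proof}

\subsection{Lines and rings}
The obstruction on lines and rings is the nonnegativity of certain minors. This sign property is classical for one-dimensional diffusions \cite{km}; see also \cite{wm}, and \cite{cones} for the role of such invariant cones in controllability. Menger's theorem turns it into a bound on the rank.

\begin{theorem}\label{th:lower}
Let $1\le k\le\tau$. Suppose that $G$ is a line, or that $G$ is a ring and $k$ is odd, and number the nodes in order. Then every partial word of length $n$ has a $k\times k$ minor that is at least $(p/2)^n$.
\end{theorem}
\begin{proof}
The minor of $P_i^\alpha$ with column set $T$ and row set $T'$, both of size $k$, equals:
\begin{itemize}
\item $1$, if $T'=T$ and $i\notin T$;
\item $1-\alpha$, if $T'=T$ and $i\in T$;
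\item $(-1)^r\alpha p_{ji}$, if $i\in T$, $j\notin T$ and $T'=T-i+j$, where $r$ counts the elements of $T$ strictly between $i$ and $j$;
\item $0$ otherwise.
\end{itemize}
If $p_{ji}>0$ then $r=0$, except when $\{i,j\}=\{1,N\}$ on a ring, where $r=k-1$ is even. So all these minors are nonnegative.

Given the word $P_{i_n}^{\alpha_n}\cdots P_{i_1}^{\alpha_1}$, form a layered graph on the pairs $(u,s)$, $0\le s\le n$. If $u=i_s$ and $\alpha_s>1/2$, join $(u,s-1)$ to $(j,s)$ for each arc $u\to j$. Otherwise join $(u,s-1)$ to $(u,s)$.

A set of fewer than $\tau$ pairs projects to a set of nodes that misses some cycle of $G$. By staying on that cycle, one goes from layer $0$ to layer $n$ without meeting the set. Menger's theorem therefore gives $k$ vertex-disjoint paths from layer $0$ to layer $n$. Let $T_s$ be the set of their positions in layer $s$. The minor of $P_{i_s}^{\alpha_s}$ with columns $T_{s-1}$ and rows $T_s$ is at least $p/2$. The Cauchy--Binet formula, all of whose terms are nonnegative, gives the result.
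\end{proof}

\begin{theorem}\label{th:upper}
\begin{itemize}
\item[(a)] For every $G$, some full word of length $N-\tau$ has rank $\tau$.
\item[(b)] If $G$ is a ring and $\tau$ is even, some partial word of length $O(N^3\theta\log(2/p))$ has rank less than $\tau$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $T$ be a set of $\tau$ nodes meeting every cycle. The other nodes induce an acyclic graph. Diffusing them in a topological order gives exactly $\Pi_T$.

(b) Put a labelled token on each node of $T$. We advance the tokens along $1\to2\to\dots\to N\to1$, one step at a time and only onto empty nodes, until each has reached the starting node of the next. This never gets stuck. An unfinished token can only be blocked by the next token, still on its starting node and hence unfinished too. If all unfinished tokens were blocked, the ring would be full, whereas $\tau<N$. The process takes $N$ steps. Let $T=U_0,U_1,\dots,U_N=T$ be the occupied sets.

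Let $\omega_s$ be the exterior product of the vectors $\delta_u$, $u\in U_s$, in the order of the labels. If step $s$ takes a token from $i$ to $j$, then $\Pi_{U_s}$ fixes the basis vectors of the other tokens. So it sends $\omega_{s-1}$ to $(\Pi_{U_s}\delta_i)_j\,\omega_s$, and this coefficient is at least $p$. Also $\omega_N=-\omega_0$, because a cyclic permutation of an even number of tokens is odd.

Let $\Delta(M)$ be the determinant of $\Pi_TM$ restricted to $\R^T$. For $L=\Pi_{U_N}\cdots\Pi_{U_1}$, we have shown that $\Delta(L)\le-p^N$. Approximate each factor by Theorem~\ref{th:approx}(a), with $\eta=p^N/(2N^2)$. This gives a full word $M$ of length $O(N^3\theta\log(2/p))$ with $|M-L|\le N\eta$. By multilinearity and Hadamard's inequality, $|\Delta(M)-\Delta(L)|\le\tau N\eta$, so $\Delta(M)<0$.

Let $M_\lambda$ be $M$ with all its parameters set to $\lambda$. Since $\Delta(M_0)=1$, some $\lambda\in(0,1)$ gives $\Delta(M_\lambda)=0$. By (a), $\Pi_TM_\lambda\Pi_T$ is a partial word, and its rank is less than $\tau$.
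\end{proof}

\section{Application to DI$+$}\label{sec:application}
\subsection{Partial diffusions}
Call $G$ \emph{exceptional} if it is a line with $N\ge4$ or a ring with $\tau\ge3$. This is easy to test: on a ring, $\tau$ is the least number of nodes covering the two-way edges, or $1$ if there are none.

\begin{theorem}\label{th:main}
Let $P$ be irreducible and column-stochastic, with zero diagonal. The smallest rank of a partial word is
$$\begin{cases}
\lfloor N/2\rfloor&\text{if $G$ is a line,}\\
\text{the largest odd integer not exceeding $\tau$}&\text{if $G$ is a ring,}\\
1&\text{otherwise.}
\end{cases}$$
Moreover:
\begin{itemize}
\item[(a)] If $G$ is not exceptional, some partial word of length $O(N^6\theta\log(2/p))$ vanishes on $V$.
\item[(b)] If $G$ is exceptional, some fluid of $V$ is sent to $0$ by no partial word. Every partial word $M$ of length $n$ satisfies $\max_{i,j}|M(\delta_i-\delta_j)|\ge(p/2)^n$.
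\item[(c)] For every $G$ and every $\eps\in(0,1]$, some $\eps$-word of length $O(N^6\theta\log(2/(p\eps)))$ vanishes on $V$.
\end{itemize}
\end{theorem}
\begin{proof}
Words preserve $V$. If a word $M'$ sends a nonzero vector of $MV$ to $0$, then $\dim M'MV<\dim MV$. So if each single fluid can be removed, a product of at most $N-1$ such words vanishes on $V$.

Together with Theorem~\ref{th:kill}, this proves (a) when $G$ is neither a line nor a ring, and (c) when $\tau\ge2$. A line has $\tau=\lfloor N/2\rfloor$. The remaining cases of (a) and (c) are therefore graphs with $\tau=1$ and rings with $\tau=2$, which Theorem~\ref{th:upper} covers. Theorems~\ref{th:lower} and~\ref{th:upper} give the smallest rank on lines and rings.

If $G$ is exceptional, that rank exceeds $1$, so by the first paragraph some fluid cannot be removed. Finally, apply Theorem~\ref{th:lower} with $k=2$ on a line and $k=3$ on a ring. Subtract one column of the minor from another. Hadamard's inequality then bounds the minor by $|M(\delta_i-\delta_j)|$, where $i,j$ are the indices of these columns.
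\end{proof}

Recall that DI$+$ starts from $F_0=Pe-e$ and $H_0=0$, where $e=\one/N$, and iterates
$$F_n=P_{i_n}^{\alpha_n}F_{n-1},\qquad H_n=H_{n-1}+\alpha_nJ_{i_n}F_{n-1}.$$
By induction, $X_n=e+H_n$ satisfies $F_n=PX_n-X_n$ (cf.\ \cite[Theorem~3]{note}).

\begin{theorem}\label{th:projector}
Suppose that $G$ is not exceptional.
\begin{itemize}
\item[(a)] Along the word of Theorem~\ref{th:main}(a), DI$+$ ends with $X_n$ equal to a positive multiple of $\pi$. The same word works when $e$ is replaced by any strictly positive vector.
\item[(b)] For every strictly positive probability vector $\nu$, the matrix $\nu\one^t$ is a partial word. In particular, $\pi\one^t$ is one.
\end{itemize}
\end{theorem}
\begin{proof}
(a) At the end $F_n=0$, so $PX_n=X_n$. Each step replaces an entry of $X$ by a convex combination of that entry and the corresponding entry of $PX$. So $X_n$ is strictly positive.

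(b) A partial word of rank one has the form $\mu\one^t$, with $\mu$ a probability vector. It remains to send $\mu$ to $\nu$. After $N$ rounds over all nodes with $\alpha=1/2$, we may assume that $\mu$ is strictly positive. Write $\mu-\nu=\sum_ih_ia_i$. Since $\sum_i\pi_ia_i=0$, we may take $h\ge0$. Perform $m$ rounds in which each node $i$ diffuses the amount $h_i/m$. The final vector is $\nu$. All intermediate vectors lie within $2|h|/m$ of the segment $[\mu,\nu]$, whose entries are bounded away from zero. So all the fractions lie in $[0,1]$ when $m$ is large.
\end{proof}

\begin{remark}
The transpose of $P_i^\alpha$ is the update $y_i\leftarrow(1-\alpha)y_i+\alpha\sum_jp_{ji}y_j$. Take $\nu=e$ in Theorem~\ref{th:projector}(b). On a non-exceptional graph, a finite sequence of these convex updates then gives every node the exact average of the initial values, even if $P$ is not doubly stochastic.
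\end{remark}

\begin{remark}
For the simple random walk on a connected undirected graph, the exceptions are the lines with $N\ge4$ and the rings with $N\ge5$. On all other such graphs the length in Theorem~\ref{th:main}(a) is polynomial in $N$, since $p\ge1/N$ and $\theta\le N^3$. On the triangle, $P_3^1P_2^{2/3}P_1^1$ works: the first diffusion leaves a multiple of $(0,1,-1)^t$, and the second turns it into a multiple of $a_3$.
\end{remark}

\begin{remark}
The factor $\theta$ cannot be dropped. Take four nodes, with weight $1-2p$ on $1\leftrightarrow2$ and $3\leftrightarrow4$, and weight $p\le1/3$ on all other arcs. Then $\theta\le1/p$. Under a partial word of length $n$, a particle changes pair with probability at most $2pn$. Equality of columns $1$ and $3$ therefore requires $n\ge1/(4p)\ge\theta/4$.
\end{remark}

\begin{remark}
Since $\det P_i^\alpha=1-\alpha$, no nonzero fluid can be removed if all parameters are below $1$. So the graph matters only when the largest allowed parameter is exactly $1$. Above $1$, positivity is lost: in Theorem~\ref{th:main}(c), the final $X_n$ is a multiple of $\pi$ that could be zero. The map $X_0\mapsto X_n$ is linear and fixes $\pi$, so this happens only for starting vectors in a hyperplane.
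\end{remark}

\subsection{Full diffusions}
We now return to the usual D-iteration, where $\alpha=1$. The next statement is the real version of a theorem of Ong on index coding \cite[Theorem~1]{ong}. We give a short proof, using the contractions of \cite{levylow}.

\begin{theorem}\label{th:nullity}
Let $G$ be any directed graph, loops allowed, with $\tau\ge2$. There is a real matrix $Q$, with $Q_{ji}=0$ unless $i\to j$ is an arc, such that $\dim\ker(I_d-Q)\ge2$.
\end{theorem}
\begin{proof}
Take a counterexample with the fewest nodes, and then the fewest arcs. A suitable matrix on a subgraph extends by zeros, so every proper subgraph has $\tau\le1$. In particular, every node lies on a cycle. There are no two disjoint cycles, since unit weights on them would give $Q$. As every node is avoided by some cycle, there are no loops.

Suppose that a node $u$ has a single outgoing arc $u\to w$. Delete $u$ and redirect each arc $x\to u$ to $x\to w$. A set meeting all cycles of the new graph meets all cycles of $G$. So the new graph has $\tau\ge2$, and it carries a suitable matrix $Q'$. Put $Q_{wu}=1$. For each arc $x\to u$, put $Q_{ux}=Q'_{wx}$ and $Q_{wx}=0$. Keep the other entries of $Q'$. Eliminating coordinate $u$ from $I_d-Q$ gives $I_d-Q'$, so the two kernels have equal dimension, a contradiction. By transposition, no node has a single incoming arc either. Thus all in-degrees and out-degrees are at least $2$.

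Delete any arc $a\to b$. By minimality, deleting one further node $w$ leaves an acyclic graph, and $w\notin\{a,b\}$ because $\tau\ge2$. A sink of this acyclic graph has lost at least two outgoing arcs. So it is $a$, and the successors of $a$ in $G$ are exactly $b$ and $w$. Likewise, the predecessors of $b$ are exactly $a$ and $w$.

This holds for every arc: the other successor of its tail is the other predecessor of its head. Applied to $a\to w$, it gives $b\to w$. Applied to $w\to b$ and $b\to w$, it gives $w\to a$ and $b\to a$. So all six arcs between $a,b,w$ are present. With weight $-1$ on these arcs and $0$ elsewhere, $I_d-Q$ has a $3\times3$ block of ones and a kernel of dimension $2$, a contradiction.
\end{proof}

\begin{theorem}\label{th:full}
Fix a strongly connected graph $G$ without loops. If $\tau=1$, some full word of length $N-1$ vanishes on $V$, for every $P$ with graph $G$. If $\tau\ge2$, then for Lebesgue-almost every column-stochastic $P$ with graph $G$, no full word vanishes on $V$, and the fluids that some full word sends to $0$ form a null subset of $V$.
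\end{theorem}
\begin{proof}
The case $\tau=1$ is Theorem~\ref{th:upper}(a). Let $\tau\ge2$. Let $Q$ have an indeterminate on each of the $E$ arcs of $G$, and put $f=\det(I_d-Q)$. The monomials of $f$ correspond to the families of disjoint cycles.

We first check that $f$ is irreducible over $\mathbb{C}$. Suppose $f=f_1f_2$, with $f_1(0)=f_2(0)=1$. Since $f$ has degree one in the variables of each column, these variables all belong to a single factor. Colour the node by that factor. The factors have no common variable, so no cancellation occurs in their product, and each of their monomials is a monomial of $f$. The monomial of a single cycle has no proper nonconstant divisor among the monomials of $f$. Hence every cycle has one colour. By strong connectivity all nodes have the same colour, so one factor is constant.

Fix a sequence of nodes, and let $M(Q)$ be the corresponding full word formed from $Q$. Let $Q_0$ be given by Theorem~\ref{th:nullity}. Every left null vector of $I_d-Q_0$ is fixed by each factor of $M(Q_0)$, so $M(Q_0)$ has rank at least $2$. Thus some $2\times2$ minor $g$ of $M(Q)$ satisfies $g(Q_0)\ne0$, while $f(Q_0)=0$. So $f$ does not divide $g$, and the set $\{f=g=0\}$ has dimension at most $E-2$.

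The positive weightings of $G$ with spectral radius $1$ form a semialgebraic subset of $\{f=0\}$. It meets every ray of the open positive orthant, so its dimension is at least $E-1$. Hence $g\ne0$ at one of these weightings. A diagonal conjugation makes that weighting stochastic and multiplies $g$ by a positive number. So $g$ is a nonzero polynomial on the stochastic matrices with graph $G$, and it vanishes only on a null set of them.

There are countably many sequences, so for almost every $P$ no full word has rank one. For such $P$, the removable fluids form a countable union of proper subspaces of $V$, as in \cite[Lemma~1]{gossip}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For irreducible stochastic matrices with zero diagonal, we determined the smallest rank of a product of partial diffusions. Except on the lines and rings identified above, a suitable choice of nodes and fractions makes DI$+$ terminate exactly. The fractions depend on the whole matrix, and we do not claim that finding them is cheaper than solving $X=PX$ directly. The power of $N$ in the length bound has not been optimized.

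\end{document}
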